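\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{condition}{Condition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Po}{\mathrm{Po}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cS}{\mathcal{S}}

\title{Minimax Predictive Density for Sparse Data:\\ the Poisson and Gaussian Constants Are Extremal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies prediction under the Kullback--Leibler loss when all but $s$ of $n$ independent coordinates are at or near a common background value. The minimax risk is known to be asymptotic to a constant times $s\log(n/s)$ for Poisson counts with zero background and for Gaussian observations. The constants are $r^r/(r+1)^{r+1}$ and $1/(1+r)$, where $r$ is the ratio of the current to the future sample size. We determine the risk for all models, regular or not, that satisfy a finite-dimensionality condition on Hellinger affinities. We show that the Poisson constant is the smallest and the Gaussian constant the largest that a connected unbounded model of this kind can have, and that every value between them occurs. A single proper prior, which does not involve $s$, $r$ or the background, attains the risk of the permutation oracle at every sparse parameter vector up to $O(s\log\log(n/s))$. For count data we obtain the sharp constants under an unknown background, overdispersion, quasi-sparsity and unequal exposures.
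\end{abstract}

\noindent\textbf{Keywords:} Adaptation; Hellinger affinity; High dimension; Kullback--Leibler divergence; Permutation oracle; Poisson model; Unknown background.

\section{Introduction}

A predictive density uses current observations to assign a distribution to future observations. In high dimensions this can be done accurately only under structural assumptions, of which sparsity is the most common. The best achievable accuracy under sparsity was found by Mukherjee and Johnstone \cite{MJ15} for Gaussian observations and by Yano, Kaneko and Komaki \cite{YKK} for Poisson counts. The two minimax risks have the same order, and their constants are different but similar functions of the ratio of sample sizes. This parallel is emphasized in \cite{YKK}. Both proofs rest on calculations specific to the likelihood, so they do not say where the constants come from or what to expect in a third model.

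The aim of this paper is to solve the sparse prediction problem for a general model. The answer shows that the two known cases are the two ends of the range of possibilities.

Count data already call for this generality. Locations without a signal usually have a small, unknown, positive rate, and counts are often overdispersed. The case of an unknown nonzero background is left open in the concluding section of \cite{YKK}. We will see that the sharp constant depends on the size of the background and, when the background is positive, on the dispersion.

\subsection{Problem setting and contributions}

Let $\Theta$ be the parameter space of one coordinate and let $\theta=(\theta_1,\dots,\theta_n)\in\Theta^n$. The pairs $(X_i,Y_i)$ are independent and take values in a standard Borel space. The $i$-th pair has law $P^{XY}_{\theta_i}$, and $X_i$ has law $P^X_{\theta_i}$. We observe $X=(X_1,\dots,X_n)$ and predict $Y=(Y_1,\dots,Y_n)$. With $q(y\mid x,\theta)$ the true conditional density, the risk of a predictive density $\hat q$ and the minimax risk over $\Omega\subset\Theta^n$ are
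\[
R(\theta,\hat q)=\E_\theta\log\frac{q(Y\mid X,\theta)}{\hat q(Y;X)},
\qquad
\cR(\Omega)=\inf_{\hat q}\sup_{\theta\in\Omega}R(\theta,\hat q).
\]
For an integer $s$ and a background value $\mu\in\Theta$, put
\[
\Theta[s,\mu]=\{\theta\in\Theta^n:\#\{i:\theta_i\ne\mu\}\le s\},\qquad \eta=s/n,\qquad L=\log(n/s).
\]
We also use the risk of the \emph{permutation oracle},
\[
R^*(\theta)=\cR(\{\text{all rearrangements of }\theta\}).
\]
It is the minimax risk of a statistician who knows the $n$ parameter values but not their order.

When $X_i\sim\Po(r\theta_i)$ and $Y_i\sim\Po(\theta_i)$ are independent, \cite{YKK} proves that
\[
\cR(\Theta[s,0])\sim\cC_r\,sL\quad(\eta\to0),\qquad \cC_r=\frac{r^r}{(r+1)^{r+1}}.
\]
When $X_i\sim N(r\theta_i,r)$ and $Y_i\sim N(\theta_i,1)$, the constant is $1/(1+r)$ \cite{MJ15}. Our contributions are the following.
\begin{itemize}
\item[(i)] Theorem \ref{thm:oracle} computes $R^*(\theta)$ for every exactly or approximately sparse $\theta$ in a general model. It gives one proper prior whose Bayes predictive density attains $R^*(\theta)$ up to $O(s\log L)$, without knowledge of $s$ or $\mu$.
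\item[(ii)] Theorem \ref{thm:minimax} identifies $\cR(\Theta[s,\mu])/s$, up to $O(\log L)$, with the largest expected increment of a log-likelihood ratio truncated at $L$.
\item[(iii)] Theorem \ref{thm:extremal} shows that the possible sharp constants form exactly the interval $[\cC_r,\,1/(1+r)]$.
\end{itemize}
Section \ref{sec:counts} applies these theorems to count data. In particular, it solves the Poisson problem with an unknown background of any size.

\subsection{Literature review}

The optimality of Bayes predictive densities for the average Kullback--Leibler risk goes back to \cite{Aitchison}. In the sparse Gaussian model with known $s$, the sharp constant is attained by a threshold rule \cite{MJ15}, by proper discrete priors \cite{MJ22} and by the horseshoe prior \cite{ZR}. For unknown $s$, hierarchical spike-and-slab priors attain the minimax rate \cite{Rockova}, and a hierarchical horseshoe prior is analyzed in \cite{ZR} under a minimum signal strength condition. In the sparse Poisson model, \cite{YKK} attains the sharp constant with improper or polynomially decaying slabs, and treats unknown $s$ by plugging in an estimate. All of these works fix the likelihood and take the background to be zero. For the different problem of detecting a sparse mixture, a general formula in terms of the log-likelihood ratio is given in \cite{CaiWu}, and Poisson counts over a known background are studied in \cite{ACW}.

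The permutation oracle belongs to compound decision theory \cite{Robbins,GR}. Oracle inequalities of the compound type that remain informative for sparse Gaussian means are proved for point estimation in \cite{JZ}.

Our proofs use several known ideas. The assumption on the model combines metric dimension \cite{LeCam} with Hellinger bounds in the style of \cite{IH}. Priors supported on nets appear in \cite{GGV}, and the exponential factor in our hyperprior has the same form as the hyperprior in \cite{ZR}. Bounding a mixture through the square roots of its weights is a device of \cite{BC,Walker}. The lower bound adapts the independent-block priors of \cite{MJ15,YKK} and uses Jensen's inequality as in \cite{HO}. Lemma \ref{lem:sums} is a case of a result on cumulative damage models by Esary, Marshall and Proschan \cite{EMP}; we include a short proof.

\subsection{Organization and notation}

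Section \ref{sec:main} states and discusses the main results, and Section \ref{sec:counts} gives the applications. Section \ref{sec:proofs} proves the theorems, Section \ref{sec:aux} the supporting lemmas, and Appendix \ref{sec:app} the propositions.

Probability measures are written in capitals and their densities in lower case. We put
\[
A(P,Q)=\int\sqrt{pq},\qquad H^2(P,Q)=\int(\sqrt p-\sqrt q)^2=2-2A(P,Q),\qquad \chi^2(P,Q)=\int\frac{(p-q)^2}{q}.
\]
For $0<w\le1$, the skew divergence \cite{Lee} is
\[
F_w(P,Q)=\KL\bigl(P\,\|\,wP+(1-w)Q\bigr)\in[0,\log(1/w)].
\]
We write $[x]_L=\min\{\max(x,0),L\}$. Unless stated otherwise, $c$, $C$ and the constants in $O(\cdot)$ are positive and depend only on the numbers $D$ and $T$ in Condition \ref{cond:dim}. They may change from line to line.

\section{Predictive density for general sparse models}\label{sec:main}

\subsection{Main results}

We make the following assumption on the model for one coordinate.

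\begin{condition}\label{cond:dim}
There are a metric $d$ on $\Theta$ and numbers $D,T\ge1$ such that the following hold.
\begin{itemize}
\item[(a)] For all $\rho,\delta>0$, a closed ball of radius $\rho$ contains at most $(2+\rho/\delta)^D$ points whose mutual distances exceed $\delta$.
\item[(b)] Both families $P_\lambda=P^X_\lambda$ and $P_\lambda=P_\lambda^{XY}$ satisfy
\begin{equation}\label{eq:aff}
1-Td^2(\lambda,\lambda')\le A(P_\lambda,P_{\lambda'})\le\exp\{-d^2(\lambda,\lambda')/T\},\qquad\lambda,\lambda'\in\Theta.
\end{equation}
\end{itemize}
\end{condition}

The condition does not require smoothness, a common support, finite Kullback--Leibler divergences or a compact parameter space. Examples are listed in Subsection \ref{sec:cond}.

\emph{Sparsity.} For real $s\ge1$, we say that $\theta$ is \emph{$s$-sparse around $\mu$ with profile $h$} if
\[
\min\{1,d^2(\theta_i,\mu)\}\le h_i\le1\quad(i=1,\dots,n),\qquad\sum_{i=1}^nh_i\le s.
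\]
Every point of $\Theta[s,\mu]$ qualifies, with $h_i=1\{\theta_i\ne\mu\}$. So do many vectors in which no coordinate equals $\mu$. For such $(\theta,\mu,h,s)$ define
\begin{equation}\label{eq:calV}
w_i=\frac{\eta}{\eta+h_i},\qquad
\cV(\theta)=\sum_{i=1}^n\Bigl\{F_{w_i}(P^{XY}_{\theta_i},P^{XY}_\mu)-F_{w_i}(P^X_{\theta_i},P^X_\mu)\Bigr\}.
\end{equation}

\emph{The prior.} Fix any $o\in\Theta$ and let $K=2D+4$. For $j=0,1,\dots$, let $\cN_j$ be a maximal subset of $\Theta$ whose mutual distances exceed $2^{-j}$. It is countable, and every point of $\Theta$ is within $2^{-j}$ of one of its elements. For a hyperparameter $a=(k,b)$ with $k\in\{0,1,\dots\}$ and $b\in\cN_k$, let $G_a$ be the probability measure proportional to $\sum_{j\ge0}\sum_{z\in\cN_j}\gamma_a(j,z)\delta_z$, where
\[
\gamma_a(j,z)=\frac{4^{j-k}}{(1+|j-k|)^2}\,\bigl\{1+2^{j-k}+2^jd(z,b)\bigr\}^{-K}.
\]
Here $b$ plays the role of the background and $4^{-k}$ that of $\eta$. The prior on $\Theta^n$ is
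\[
\Pi=\sum_a\pi(a)\,G_a^{\otimes n},\qquad \pi(k,b)\propto\exp(-n4^{-k})\,2^{-Kk}\{1+d(b,o)\}^{-K}.
\]
All these sums converge by Lemma \ref{lem:prior}, so $\Pi$ is proper. It is built from $n$ and the metric space alone. Let $q_\Pi$ be its Bayes predictive density.

\begin{theorem}\label{thm:oracle}
Assume Condition \ref{cond:dim}. Let $1\le s\le n/8$ and $\mu\in\Theta$, and let $\theta$ be $s$-sparse around $\mu$ with profile $h$. Then
\[
\cV(\theta)-Cs\le R^*(\theta)\le R(\theta,q_\Pi)\le\cV(\theta)+Cs\log L.
\]
Consequently, if $\Omega\subset\Theta^n$ is permutation invariant and each of its points is $s$-sparse around some background, then
\[
\sup_{\theta\in\Omega}R(\theta,q_\Pi)\le\cR(\Omega)+Cs\log L.
\]
\end{theorem}

The remainder is of smaller order than $sL$ whenever $s/n\to0$, including when $s$ is bounded. On that scale nothing is lost by not knowing the background, the number of signals or their sizes.

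For exact sparsity the formula simplifies. Let $\Lambda^X=\log(p^X_\lambda/p^X_\mu)(X_1)$ and $\Lambda^{XY}=\log(p^{XY}_\lambda/p^{XY}_\mu)(X_1,Y_1)$. Under $\lambda$ these take values in $(-\infty,\infty]$. Put
\begin{equation}\label{eq:V}
V(\mu,L)=\sup_{\lambda\in\Theta}\E_\lambda\bigl\{[\Lambda^{XY}]_L-[\Lambda^X]_L\bigr\}.
\end{equation}

\begin{theorem}\label{thm:minimax}
Assume Condition \ref{cond:dim}. For every integer $1\le s\le n/8$ and every $\mu\in\Theta$,
\[
sV(\mu,L)-Cs\le\cR(\Theta[s,\mu])\le\sup_{\theta\in\Theta[s,\mu]}R(\theta,q_\Pi)\le sV(\mu,L)+Cs\log L.
\]
\end{theorem}

So far $X_i$ and $Y_i$ may be dependent or of different kinds. To compare models at a common sample size ratio $r$, we use the following sampling schemes.

\begin{condition}\label{cond:iid}
One of the following holds.
\begin{itemize}
\item[(a)] For positive integers $\ell$ and $r\ell$, $X_1$ and $Y_1$ consist of $r\ell$ and $\ell$ observations, all independent and identically distributed.
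\item[(b)] $X_1$ is the path of a L\'evy process on $[0,r]$, and $Y_1$ consists of its increments on $(r,r+1]$.
\end{itemize}
\end{condition}

The Gaussian, Poisson and negative binomial models fall under (b). In these models the totals over the two periods are sufficient, so \eqref{eq:aff} and \eqref{eq:V} are the same whether paths or totals are recorded.

\begin{theorem}\label{thm:extremal}
Assume Conditions \ref{cond:dim} and \ref{cond:iid}, and let $(\Theta,d)$ be connected and unbounded. There is $C'$, depending only on $r$, such that for all $\mu\in\Theta$ and $L\ge1$,
\begin{equation}\label{eq:sandwich}
\cC_rL-C'\sqrt L\le V(\mu,L)\le\frac{L}{1+r}+C'\sqrt L.
\end{equation}
Hence, uniformly in $\mu$, as $s/n\to0$,
\begin{equation}\label{eq:sandwich2}
\frac{r^r}{(r+1)^{r+1}}-o(1)\le\frac{\cR(\Theta[s,\mu])}{s\log(n/s)}\le\frac1{1+r}+o(1).
\end{equation}
Conversely, for every $r>0$, each number in $[\cC_r,1/(1+r)]$ is the limit of this ratio for some fixed model satisfying the assumptions and some fixed $\mu$.
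\end{theorem}

Connectedness and unboundedness are used only for the lower bound. They ensure that the model contains signals of every strength.

\subsection{Discussions}

\subsubsection{Poisson and Gaussian}\label{sec:PG}

About $L$ units of log-likelihood are needed to locate a signal among $n/s$ candidates. Formula \eqref{eq:V} charges the predictor for the part of these $L$ units that arrives during the future period.

In the Poisson model with $\mu=0$, the log-likelihood ratio is nonpositive until the first count and infinite afterwards. Therefore
\[
V(0,L)=L\sup_{\lambda\ge0}\{e^{-r\lambda}-e^{-(r+1)\lambda}\}=\cC_rL.
\]
In the Gaussian model, choose $\lambda$ with $(r+1)(\lambda-\mu)^2/2=L$. The log-likelihood ratio at exposure $t$ then has mean $tL/(r+1)$ and variance of order $L$. With the upper bound in \eqref{eq:sandwich}, this gives $V(\mu,L)\sim L/(1+r)$. These two calculations recover the minimax risks of \cite{YKK} and \cite{MJ15}.

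They also suggest why the two models are extremal. Gaussian evidence accumulates at an almost deterministic speed, so the least favourable signal can be timed to reach $L$ exactly at the end of the future period. Poisson evidence arrives all at once at a memoryless time, which allows the least control over timing.

The ratio of the two constants is $(1+1/r)^r$, which is less than $e$. Thus $r$ alone determines the sparse minimax constant within a factor $e$. Both constants tend to $1$ as $r\to0$, as observed in \cite{YKK}; by Theorem \ref{thm:extremal} the same limit holds for all the models considered here.

\subsubsection{The condition on the model}\label{sec:cond}

The table gives the affinity at exposure (or sample size) $t$ in several models, in terms of a coordinate $u$ and $\Delta=|u-u'|$. In each row, Condition \ref{cond:dim} holds for every fixed pair of exposures. For the third and fourth rows, note that $\log\cosh\Delta$ is comparable to $\min(\Delta^2,\Delta)$.
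\begin{center}
\begin{tabular}{lll}
\hline
Model & Affinity & Metric $d$\\\hline
Gaussian $N_p(tu,tI)$ & $e^{-t\Delta^2/8}$ & $\Delta$\\
Poisson, mean $tu^2$ & $e^{-t\Delta^2/2}$ & $\Delta$\\
Negative binomial, size $t\nu$, mean $t\nu\sinh^2u$ & $(\cosh\Delta)^{-t\nu}$ & $\min(\Delta,\sqrt\Delta)$\\
Gamma, shape $t\nu$, scale $e^{2u}$ & $(\cosh\Delta)^{-t\nu}$ & $\min(\Delta,\sqrt\Delta)$\\
Sample from the uniform law on $[u,u+1]$ & $(1-\Delta)_+^t$ & $\sqrt\Delta$\\\hline
\end{tabular}
\end{center}

The Gaussian upper bound in \eqref{eq:sandwich2} does not follow from independent sampling alone. It can fail when distant parameter values separate too slowly.

\begin{proposition}\label{prop:cauchy}
Let $X_i$ and $Y_i$ be independent Cauchy observations with location $\theta_i\in\R$ and unit scale, so that $r=1$. Then $\cR(\Theta[s,0])\ge\frac23sL-Cs$ for all integers $1\le s\le n$, with an absolute constant $C$.
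\end{proposition}

\section{Applications to count data}\label{sec:counts}

In this section $r$ is fixed, $s=s_n\ge1$ is an integer, and $s/n\to0$. We say that a sequence of sets $\Omega_n$ \emph{has constant $\kappa$} if
\[
\cR(\Omega_n)\sim\sup_{\theta\in\Omega_n}R(\theta,q_\Pi)\sim\kappa\,sL.
\]
All the Poisson results use the same prior $\Pi$, built from $d(\lambda,\lambda')=|\sqrt\lambda-\sqrt{\lambda'}|$ on $[0,\infty)$.

\subsection{Unknown background}

Let $N_t\sim\Po(t)$. With the convention $\infty\cdot0=0$, define
\[
\cC_r(\alpha)=\sup_{\lambda>0}\bigl\{\E\min(\alpha N_{(r+1)\lambda},1)-\E\min(\alpha N_{r\lambda},1)\bigr\}\quad(0<\alpha\le\infty),
\qquad\cC_r(0)=\frac1{1+r}.
\]

\begin{proposition}\label{prop:background}
In the Poisson model, let $\mu_n\ge0$ satisfy $\max\{\log(1/\mu_n),0\}/L\to\alpha\in[0,\infty]$. Then $\Theta[s,\mu_n]$ has constant $\cC_r(\alpha)$. Moreover, $\cC_r(\alpha)=\cC_r$ for $\alpha\ge1$, and $\cC_r(\alpha)>\cC_r$ for $\alpha<1$.
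\end{proposition}

Thus a background $\mu_n=\eta^\alpha$ leaves the constant of \cite{YKK} unchanged exactly when $\alpha\ge1$. Over any fixed positive background, Poisson counts have the Gaussian constant. For $r=1$, the constants at $\alpha=1,\,1/2,\,0$ are $1/4$, about $0.283$, and $1/2$. The predictive density $q_\Pi$ attains all of them without knowing $\mu_n$ or $s$.

\subsection{Overdispersion}

Fix $\nu>0$. Let $X_i$ and $Y_i$ be independent negative binomial counts with sizes $r\nu$ and $\nu$ and with means $r\theta_i$ and $\theta_i$. Let $W_t$ be a gamma variable with shape $t$ and scale $1$, and put
\[
\mathcal G_r(\nu)=\sup_{x>0}\bigl\{\E\min(xW_{(r+1)\nu},1)-\E\min(xW_{r\nu},1)\bigr\}.
\]

\begin{proposition}\label{prop:nb}
In this model $\Theta[s,0]$ has constant $\cC_r$, and $\Theta[s,\mu]$ has constant $\mathcal G_r(\nu)$ for every fixed $\mu>0$. The function $\mathcal G_r$ is continuous, tends to $\cC_r$ as $\nu\to0$, and tends to $1/(1+r)$ as $\nu\to\infty$.
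\end{proposition}

For geometric counts, $\mathcal G_1(1)=\max_{z>0}\{1-(1+z)e^{-z}\}/z\approx0.298$.

\subsection{Quasi-sparsity}

Around the zero background, the Poisson oracle risk has an elementary expression.

\begin{proposition}\label{prop:quasi}
In the Poisson model, uniformly over $\theta$ with $\sum_i\min(1,\theta_i)\le s$, both $R^*(\theta)$ and $R(\theta,q_\Pi)$ equal
\begin{equation}\label{eq:poisson}
\sum_{i=1}^n\bigl\{e^{-r\theta_i}-e^{-(r+1)\theta_i}\bigr\}\log\Bigl\{1+\frac{\min(1,\theta_i)}\eta\Bigr\}+O(s\log L).
\end{equation}
In particular:
\begin{itemize}
\item[(a)] if $\varepsilon_n=o(\eta L/\log L)$, then $\{\theta:\#\{i:\theta_i>\varepsilon_n\}\le s\}$ has constant $\cC_r$;
\item[(b)] if $0<p\le1$ and $s\to\infty$, then $\{\theta:\sum_i\theta_i^p\le s\}$ has constant $\sup_{\lambda>0}\lambda^{-p}\{e^{-r\lambda}-e^{-(r+1)\lambda}\}$.
\end{itemize}
\end{proposition}

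The constant in (a) is obtained in \cite{YKK} for $\varepsilon_n=o(\eta)$.

\subsection{Missing completely at random}

Let $X_i\sim\Po(r_i\theta_i)$ and $Y_i\sim\Po(\theta_i)$ be independent, with known exposures $r_i$.

\begin{proposition}\label{prop:mcar}
Suppose that $0<r_-\le r_i\le r_+<\infty$ for all $i$, and that for every $\varepsilon>0$ the proportion of $i\le n$ with $r_i\le r_-+\varepsilon$ has a positive lower limit. Then $\Theta[s,0]$ has constant $\cC_{r_-}$.
\end{proposition}

The assumption holds almost surely when the $r_i$ are drawn independently from a law with compact support in $(0,\infty)$ and left endpoint $r_-$. The constant is therefore set by the least observed coordinates. This corrects Proposition 3.3 in the arXiv version of \cite{YKK}, where the constant is given as $\E\,\cC_{r_1}$. The argument there needs the averages of $\cC_{r_i}$ over all sets of $s$ indices to agree asymptotically, which fails when the law of $r_1$ is not degenerate.

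\section{Proofs of main theorems}\label{sec:proofs}

\subsection{Supporting lemmas}

The four lemmas below are proved in Section \ref{sec:aux}. The first collects standard inequalities.

\begin{lemma}\label{lem:hell}
For probability measures $P$ and $Q$:
\begin{itemize}
\item[(a)] $H^2$ is convex in each argument; in particular $H^2(Q,wP+(1-w)Q)\le wH^2(P,Q)$;
\item[(b)] if $p\le Bq$ with $B\ge1$, then $\KL(P\|Q)\le\chi^2(P,Q)\le4BH^2(P,Q)$;
\item[(c)] $P(p>4q)\le4H^2(P,Q)$.
\end{itemize}
\end{lemma}

The second lemma shows that the terms of $\cV(\theta)$ change little when the background law moves by $\sqrt\eta$ in Hellinger distance.

\begin{lemma}\label{lem:stab}
For probability measures $P,Q,Q'$ and $0<w\le1$,
\[
|F_w(P,Q)-F_w(P,Q')|\le3w^{-1/2}H(Q,Q')\{H(P,Q)+H(Q,Q')\}.
\]
In particular, if $w=\eta/g$, $H^2(P,Q)\le Bg$ and $H^2(Q,Q')\le B\eta$, the difference is at most $6Bg$.
\end{lemma}

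\begin{lemma}\label{lem:prior}
Assume Condition \ref{cond:dim}(a). For $j\ge0$, $\lambda\in\Theta$, $y\ge1$ and $\kappa\ge D+1$,
\begin{equation}\label{eq:netsum}
\sum_{z\in\cN_j}\{y+2^jd(z,\lambda)\}^{-\kappa}\le Cy^{D-\kappa}.
\end{equation}
The weights defining $\pi$ are summable, and $c\le\sum_{j,z}\gamma_a(j,z)\le C$. If $\{P_\lambda\}$ satisfies \eqref{eq:aff} and $\bar P_a=\int P_z\,G_a(dz)$ with $a=(k,b)$, then
\begin{align}
H^2(\bar P_a,P_b)&\le C4^{-k},\label{eq:near}\\
A(\bar P_a,P_\lambda)&\le C\bigl\{2^{-k}d(\lambda,b)^{-K/2}+e^{-d^2(\lambda,b)/(4T)}\bigr\}\qquad(\lambda\ne b).\label{eq:far}
\end{align}
\end{lemma}

\begin{lemma}\label{lem:sums}
Let $\xi_1,\xi_2,\dots$ be independent and identically distributed in $[0,\infty]$, let $S_j=\xi_1+\dots+\xi_j$, and put $u_j=\E(1-S_j/L)_+$. For $1\le j\le j'$,
\[
u_j-u_{j'}\le1-j/j'\qquad\text{and}\qquad u_{j'}\le u_j^{\,j'/j}.
\]
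\end{lemma}

\subsection{Proof of Theorem \ref{thm:oracle}}

Put $g_i=\eta+h_i$ and $\Delta_i=d(\theta_i,\mu)$. Since $\eta\le1/8$, we have $n\ge8$ and $L>2$. For any family satisfying \eqref{eq:aff},
\begin{equation}\label{eq:basic}
w_i=\eta/g_i,\qquad\sum_ig_i\le2s,\qquad H^2(P_{\theta_i},P_\mu)\le2Th_i.
\end{equation}
The prior $\Pi$ is exchangeable, so $q_\Pi$ has the same risk at all rearrangements of $\theta$. This gives $R^*(\theta)\le R(\theta,q_\Pi)$. The assertion about $\Omega$ follows from the displayed inequalities because $\cR(\Omega)\ge\sup_{\theta\in\Omega}R^*(\theta)$. It remains to prove the two outer inequalities.

\subsubsection*{Step 1: Lower bound on $R^*(\theta)$}

Call $i$ a \emph{signal} if $h_i\ge8\eta$ and a \emph{filler} if $h_i\le2\eta$. There are at least $n/2$ fillers. For a signal put $m_i=\lfloor h_i/(2\eta)\rfloor$. Then $\sum m_i\le n/2$, $w_i\le1/9$ and
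\begin{equation}\label{eq:block}
2w_i\le1/m_i\le3w_i.
\end{equation}
Assign to the signals disjoint sets $B_i$ of $m_i$ fillers each. Independently for each signal, draw $J_i$ uniformly from $B_i$ and exchange the entries $i$ and $J_i$ of $\theta$. This defines a prior on rearrangements of $\theta$. Its Bayes risk is the conditional mutual information between $(J_i)$ and $Y$ given $X$. The blocks are independent, so
\begin{equation}\label{eq:bayes}
R^*(\theta)\ge\sum_{i\text{ signal}}(I_i^{XY}-I_i^X),
\end{equation}
where $I_i^{XY}$ and $I_i^X$ are the mutual informations between $J_i$ and the respective data on $B_i\cup\{i\}$.

Fix a signal $i$ and either kind of data. Drop the index $i$ from $m,w,g,B,J,I$, and write $P=P_{\theta_i}$, $Q=P_\mu$ and $Q_l=P_{\theta_l}$ for $l\in B$. Given $J=j$, the data $Z_l$ are independent, with $Z_j\sim P$, $Z_i\sim Q_j$ and $Z_l\sim Q_l$ otherwise. We show that
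\begin{equation}\label{eq:info}
|I-F_w(P,Q)|\le Cg.
\end{equation}
By \eqref{eq:basic}, $H^2(Q_l,Q)\le C\eta$ and $H^2(P,Q_l)\le Cg$.

For the lower bound, discard $Z_i$. This gives
\[
I\ge-\frac1m\sum_{j\in B}\E\Bigl[\log\Bigl\{\frac1m+\frac1m\,\frac{q_j}{p}(Z_j)\sum_{l\in B\setminus\{j\}}\frac{p}{q_l}(Z_l)\Bigr\}\Bigm|J=j\Bigr]\ge\frac1m\sum_{j\in B}F_{1/m}(P,Q_j).
\]
The second inequality is Jensen's inequality given $Z_j$, together with $\E(p/q_l)(Z_l)\le1$. Now $F_{1/m}(P,Q_j)=F_w(P,Q_j')$, where $Q_j'=\zeta P+(1-\zeta)Q_j$ and $\zeta=(1/m-w)/(1-w)\in[0,3w]$. Lemma \ref{lem:hell}(a) gives $H^2(Q_j',Q_j)\le Cwg=C\eta$, hence $H^2(Q_j',Q)\le C\eta$. By Lemma \ref{lem:stab}, $I\ge F_w(P,Q)-Cg$.

For the upper bound, conditional independence gives $I\le I(J;Z_i)+\sum_{l\in B}I(J;Z_l)$. Mutual information is at most the average divergence from any fixed law. Taking this law to be $U_l=wP+(1-w)Q_l$ and using Lemma \ref{lem:hell}(a,b), we get
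\[
I(J;Z_l)\le\frac1mF_w(P,Q_l)+\KL(Q_l\|U_l)\le\frac1mF_w(P,Q_l)+C\eta.
\]
With $\bar Q=m^{-1}\sum_jQ_j$ we have $q_j\le m\bar q$, so $I(J;Z_i)\le4m\max_jH^2(Q_j,\bar Q)\le Cm\eta$. Since $m\eta\le g$ by \eqref{eq:block}, Lemma \ref{lem:stab} yields $I\le F_w(P,Q)+Cg$. This proves \eqref{eq:info}.

If $i$ is not a signal, then $w_i>1/9$, and Lemma \ref{lem:hell}(a,b) shows that the $i$-th term of $\cV(\theta)$ is at most $Ch_i$. With \eqref{eq:bayes} and \eqref{eq:info}, this gives $R^*(\theta)\ge\cV(\theta)-Cs$.

\subsubsection*{Step 2: Reduction of the upper bound}

Let $k_*$ be the integer with $4^{-k_*}\le\eta<4^{1-k_*}$. Choose $b_*\in\cN_{k_*}$ with $d(b_*,\mu)\le2^{-k_*}$, and put $a_*=(k_*,b_*)$. Let
\[
\cS=\{i:\Delta_i>L\},\qquad\Xi=\log\frac1{\pi(a_*)}+K\sum_{i\in\cS}\log\Delta_i.
\]
We have $h_i=1$ on $\cS$, so $|\cS|\le s$.

For each $i$, let $\{P_{i,\lambda}\}$ be any family satisfying \eqref{eq:aff}; the families may differ between coordinates. Write $P_i=P_{i,\theta_i}$, $Q_i=P_{i,\mu}$, $\bar P_{i,a}=\int P_{i,z}\,G_a(dz)$ and $M=\sum_a\pi(a)\bigotimes_i\bar P_{i,a}$. Steps 3 and 4 prove that
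\begin{equation}\label{eq:key}
-Cs\le\KL\Bigl(\bigotimes_iP_i\Bigm\|M\Bigr)-\sum_iF_{w_i}(P_i,Q_i)-\Xi\le Cs\log L.
\end{equation}
By the chain rule, $R(\theta,q_\Pi)$ is the divergence in \eqref{eq:key} for the data $(X,Y)$ minus the divergence for the data $X$. The term $\Xi$ can be arbitrarily large, but it does not depend on the families and cancels in this difference. Hence \eqref{eq:key} gives $R(\theta,q_\Pi)\le\cV(\theta)+Cs\log L$.

\subsubsection*{Step 3: Upper bound in \eqref{eq:key}}

Keeping only the term $a_*$ in $M$ gives
\begin{equation}\label{eq:oneterm}
\KL\Bigl(\bigotimes_iP_i\Bigm\|M\Bigr)\le\log\frac1{\pi(a_*)}+\sum_i\KL(P_i\|\bar P_{i,a_*}).
\end{equation}
Fix $i$, drop it from the notation, and write $\bar P=\bar P_{i,a_*}$. By \eqref{eq:near} and \eqref{eq:basic}, $H^2(\bar P,Q)\le C\eta$ and $H^2(P,\bar P)\le Cg$. Lemma \ref{lem:stab} therefore gives
\begin{equation}\label{eq:split}
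\KL(P\|\bar P)=F_w(P,\bar P)+\E_P\Psi\le F_w(P,Q)+Cg+\E_P\Psi,\qquad\Psi=\log\Bigl\{1+w\Bigl(\frac p{\bar p}-1\Bigr)\Bigr\}.
\end{equation}
Let $E=\{p>4\bar p\}$. By Lemma \ref{lem:hell}(c), $P(E)\le Cg$. Since $\log(1+x)\le x$ and $\int_{E^c}(p-\bar p)=-\int_E(p-\bar p)\le0$,
\begin{equation}\label{eq:offE}
\E_P[\Psi;E^c]\le w\int_{E^c}\frac{(p-\bar p)^2}{\bar p}+w\int_{E^c}(p-\bar p)\le9H^2(P,\bar P)\le Cg.
\end{equation}

On $E$ we use net points that approach $\theta_i$. Let $j_0\ge0$ be the least integer with $4^{-j_0}\le g$. Then $j_0\le k_*$ and $1/g\le4^{j_0}<4/g$. We also have
\[
2^{j_0}d(\theta_i,b_*)\le2^{j_0}(\Delta+\sqrt\eta)\le4(1+\Delta),
\]
because $\Delta\le\sqrt g$ if $\Delta\le1$, and $j_0=0$ otherwise. For $l\ge0$, choose $z_l\in\cN_{j_0+l}$ within $2^{-j_0-l}$ of $\theta_i$. For $j=j_0+l$,
\[
1+2^{j-k_*}+2^jd(z_l,b_*)\le7\cdot2^l(1+\Delta),\qquad4^{j-k_*}\ge w/4,\qquad1+|j-k_*|\le CL2^l.
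\]
By the definition of $G_{a_*}$ and Lemma \ref{lem:prior},
\begin{equation}\label{eq:mass}
\bar p\ge c\,wL^{-2}(1+\Delta)^{-K}2^{-(K+2)l}\,p_{z_l}\qquad\text{for all }l\ge0.
\end{equation}
Let $l^*$ be the first $l$ for which $p\le4p_{z_l}$ at the observed point. By Lemma \ref{lem:hell}(c), $P(l^*>l)\le4H^2(P,P_{z_l})\le8Tg4^{-l}$, so $\E_Pl^*\le Cg$. Taking $l=l^*$ in \eqref{eq:mass} shows that, $P$-almost surely,
\[
\Psi\le C\log L+K\log(1+\Delta)+(K+2)l^*.
\]
Consequently $\E_P[\Psi;E]\le Cg\log L+P(E)K\log(1+\Delta)$. The last term is at most $Cg\log L$ if $i\notin\cS$, and at most $K\log\Delta+Cg$ if $i\in\cS$. We insert this and \eqref{eq:offE} into \eqref{eq:split}, and sum in \eqref{eq:oneterm}. The upper bound in \eqref{eq:key} follows.

\subsubsection*{Step 4: Lower bound in \eqref{eq:key}}

We compare the density $f_M$ of $M$ with the product of the functions
\[
u_i=w_ip_i+(1-w_i)q_i\quad(i\notin\cS),\qquad u_i=\eta\Delta_i^{-K}p_i\quad(i\in\cS).
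\]
For $i\in\cS$ we have $F_{w_i}(P_i,Q_i)\le L+1$. Thus, with expectations taken under $\bigotimes_iP_i$,
\begin{equation}\label{eq:ref}
\sum_i\E\log\frac{p_i}{u_i}\ge\sum_iF_{w_i}(P_i,Q_i)+K\sum_{i\in\cS}\log\Delta_i-s.
\end{equation}
Define
\[
\beta_i(a)=\E\Bigl(\frac{\bar p_{i,a}}{u_i}\Bigr)^{1/2},\qquad\omega(a)=\Bigl\{\frac{\pi(a)}{\pi(a_*)}\Bigr\}^{1/2}\prod_i\beta_i(a).
\]
Jensen's inequality and the subadditivity of the square root give
\begin{equation}\label{eq:root}
\E\log\frac{f_M}{\prod_iu_i}\le2\log\E\Bigl(\frac{f_M}{\prod_iu_i}\Bigr)^{1/2}\le\log\pi(a_*)+2\log\sum_a\omega(a).
\end{equation}
The divergence in \eqref{eq:key} is the left side of \eqref{eq:ref} minus the left side of \eqref{eq:root}. It therefore suffices to prove
\begin{equation}\label{eq:goal}
\sum_a\omega(a)\le e^{Cs}.
\end{equation}

For $a=(k,b)$, put $\delta=d(b,\mu)$ and $x=1+(\delta+2^{-k})/\sqrt\eta$. Since $n4^{-k_*}\le s$ and $1+d(b_*,o)\le\{1+d(b,o)\}(2+\delta)$,
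\begin{equation}\label{eq:ratio}
\{\pi(a)/\pi(a_*)\}^{1/2}\le\exp\{(s-n4^{-k})/2\}\,2^{-K(k-k_*)/2}(2+\delta)^{K/2}.
\end{equation}

\emph{Coordinates in $\cS$.} Here $\beta_i(a)=\eta^{-1/2}\Delta_i^{K/2}A(\bar P_{i,a},P_i)$. If $\delta>\Delta_i/2$, this is at most $(2x)^{K/2}$. Otherwise $d(\theta_i,b)\ge\Delta_i/2$. Then \eqref{eq:far} and $\eta^{-1/2}=e^{L/2}\le e^{\Delta_i/2}$ give
\[
\beta_i(a)\le C\bigl\{2^{-k}\eta^{-1/2}+\Delta_i^{K/2}e^{\Delta_i/2-\Delta_i^2/(16T)}\bigr\}\le Cx.
\]
In both cases,
\begin{equation}\label{eq:strong}
\beta_i(a)\le Cx^{K/2}\qquad(i\in\cS).
\end{equation}

\emph{Coordinates outside $\cS$.} Here $u_i$ is the density of a probability measure $U_i$. Put $H_i=H(\bar P_{i,a},U_i)$. By the Cauchy--Schwarz inequality,
\[
\beta_i(a)=A(\bar P_{i,a},U_i)+\int_{u_i>0}(p_i-u_i)\Bigl\{\Bigl(\frac{\bar p_{i,a}}{u_i}\Bigr)^{1/2}-1\Bigr\}\le1-\frac{H_i^2}2+\sqrt{\chi^2(P_i,U_i)}\;H_i.
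\]
Lemma \ref{lem:hell} gives $\chi^2(P_i,U_i)\le4H^2(P_i,Q_i)/w_i\le Cg_i^2/\eta$ and $H^2(U_i,Q_i)\le C\eta$. The triangle inequality, \eqref{eq:aff} and \eqref{eq:near} then give
\[
H_i\le C\sqrt\eta\,x,\qquad H_i^2\ge\frac{\min(1,\delta^2)}{3T}-C4^{-k}-C\eta.
\]
We use $-H_i^2\le-\epsilon H_i^2$, with a constant $\epsilon\in(0,1]$ small enough that the resulting coefficient of $4^{-k}$ is at most $1/4$. Since $\log\beta\le\beta-1$, we obtain
\begin{equation}\label{eq:weak}
\log\beta_i(a)\le-c\min(1,\delta^2)+4^{-k}/4+Cg_ix\qquad(i\notin\cS).
\end{equation}

\emph{Distant hyperparameters.} Suppose $\delta\ge2$. For $i\notin\cS$, the inequality $u_i\ge w_ip_i$ gives $\beta_i(a)\le w_i^{-1/2}A(\bar P_{i,a},P_i)$, and $\sum_i\log(1/w_i)\le\sum_ih_i/\eta\le n$. At least $n-s$ indices have $h_i<1$. For these, $\Delta_i<1$ and $d(\theta_i,b)\ge\delta/2$, so the affinity is at most $C\delta^{-K/2}$ by \eqref{eq:far}. Since $x\le2\delta/\sqrt\eta$ and $\eta^{-s}\le e^n$, \eqref{eq:strong} bounds the product over $\cS$ by $C^n\delta^{Ks/2}$. With \eqref{eq:ratio} and $2^{k_*}\le2\sqrt n$, we find
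\[
\omega(a)\le C_1^n\,2^{-Kk/2}\delta^{-K(n-2s-1)/2}
\]
for a constant $C_1$. Now $n-2s-1\ge n/2+1$. Put $\delta_0=\max(2,C_1^{4/K})$. For $\delta>\delta_0$ we get
\[
\omega(a)\le(2^k\delta)^{-K/2}\le C(2^k+2^k\delta)^{-K/2}.
\]
By \eqref{eq:netsum}, these terms sum to at most $C\sum_k4^{-k}\le C$.

\emph{Nearby hyperparameters.} Suppose $\delta\le\delta_0$, so that $\min(1,\delta^2)\ge\delta^2/\delta_0^2$, and put $y=2^{k-k_*}$. At least $n/2$ indices lie outside $\cS$. Combining \eqref{eq:ratio}, \eqref{eq:strong} and \eqref{eq:weak},
\[
\omega(a)\le Cy^{-K/2}\exp\{-cn(\delta^2+4^{-k})+Csx\}.
\]
Since $n(\delta^2+4^{-k})\ge s(x-1)^2/2$ and $s\ge1$, the exponent is at most $Cs-x$. Moreover $e^{-x}\le Cx^{-K}$, and $\eta^{-1/2}>2^{k_*-1}$ implies $2x\ge y^{-1}(1+y+2^k\delta)$. Hence
\[
\omega(a)\le e^{Cs}y^{K/2}(1+y+2^k\delta)^{-K}.
\]
By \eqref{eq:netsum}, the sum of these terms over $b\in\cN_k$ is at most $e^{Cs}y^{K/2}(1+y)^{D-K}$. This is at most $e^{Cs}\min(y,y^{-2})$, whose sum over $k$ is at most $3e^{Cs}$. This proves \eqref{eq:goal} and the theorem.\qed

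\subsection{Proof of Theorem \ref{thm:minimax}}

For $\theta\in\Theta[s,\mu]$ take $h_i=1\{\theta_i\ne\mu\}$. Coordinates equal to $\mu$ contribute zero to $\cV(\theta)$, and the others have $w_i=w:=\eta/(1+\eta)$. For any $P$ and $Q$, with $\Lambda=\log(p/q)$,
\[
F_w(P,Q)=\log(1+\eta)-\E_P\log(e^{-L}+e^{-\Lambda}).
\]
This is within $\log2$ of $\E_P\min(\Lambda,L)$. Since $P(\Lambda\le-x)\le e^{-x}$ for $x\ge0$, we have
\begin{equation}\label{eq:neg}
\E_P\max(-\Lambda,0)\le1.
\end{equation}
Hence $|F_w(P,Q)-\E_P[\Lambda]_L|\le2$. As $V(\mu,L)\ge0$, the supremum of $\cV(\theta)$ over $\Theta[s,\mu]$ is within $4s$ of $sV(\mu,L)$. Theorem \ref{thm:oracle} completes the proof.\qed

\subsection{Proof of Theorem \ref{thm:extremal}}

In this subsection the constants in $O(\cdot)$ depend only on $r$.

\subsubsection*{Step 1: Reduction to nonnegative increments}

In case (a) of Condition \ref{cond:iid}, give each observation the duration $1/\ell$. In either case, let $\Lambda_t$ be the log-likelihood ratio of $\lambda$ against $\mu$ for the data up to time $t$. Under $\lambda$, disjoint periods of equal length contribute independent and identically distributed terms to $\Lambda_t$. Put $U_\lambda(t)=1-\E_\lambda[\Lambda_t]_L/L$, so that
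\[
V(\mu,L)=L\sup_\lambda\{U_\lambda(r)-U_\lambda(r+1)\}.
\]

Choose a time step $\tau$ as follows. In case (a), $1/\tau$ is the denominator of $r$ in lowest terms, which divides $\ell$. In case (b), $\tau=r/\lceil\sqrt L\rceil$. Let $m=r/\tau$, $m_-=\lfloor(r+1)/\tau\rfloor$ and $m_+=\lceil(r+1)/\tau\rceil$. These integers satisfy
\[
m\le m_-\le m_+=O(\sqrt L),\qquad|m_\pm/m-(r+1)/r|\le L^{-1/2}.
\]
Let $\xi_j$ be the positive part of the contribution of the $j$-th period of length $\tau$, and define $u_j$ as in Lemma \ref{lem:sums}. The map $x\mapsto[x]_L$ is nondecreasing and $1$-Lipschitz. By \eqref{eq:neg},
\begin{equation}\label{eq:disc}
u_j\le U_\lambda(j\tau)\le u_j+j/L,\qquad U_\lambda(t')\le U_\lambda(t)+1/L\quad(t\le t').
\end{equation}

\subsubsection*{Step 2: Lower bound}

We have $\E_\lambda[\Lambda_r]_L=\int p^X_\lambda[\log(p^X_\lambda/p^X_\mu)]_L$. The integrand is an $(L+1)$-Lipschitz function of $p_\lambda^X$, so $\lambda\mapsto U_\lambda(r)$ is continuous by \eqref{eq:aff}. It equals $1$ at $\lambda=\mu$. It tends to $0$ as $d(\lambda,\mu)\to\infty$, because
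\[
U_\lambda(r)\le P^X_\lambda(\Lambda_r\le L)\le e^{L/2}A(P^X_\lambda,P^X_\mu).
\]
Since $\Theta$ is connected and unbounded, some $\lambda$ has $U_\lambda(r)=u_*:=\{r/(r+1)\}^r$. For this $\lambda$, Lemma \ref{lem:sums} and \eqref{eq:disc} give
\[
U_\lambda(r+1)\le u_{m_-}+\frac{m_-+1}L\le u_*^{m_-/m}+\frac{m_-+1}L=u_*^{(r+1)/r}+O(L^{-1/2}).
\]
As $u_*-u_*^{(r+1)/r}=\cC_r$, the lower bound in \eqref{eq:sandwich} follows.

\subsubsection*{Step 3: Upper bound and converse}

For every $\lambda$, Lemma \ref{lem:sums} and \eqref{eq:disc} give
\[
U_\lambda(r)-U_\lambda(r+1)\le u_m-u_{m_+}+\frac{m+1}L\le1-\frac m{m_+}+\frac{m+1}L=\frac1{1+r}+O(L^{-1/2}).
\]
This proves \eqref{eq:sandwich}, and Theorem \ref{thm:minimax} gives \eqref{eq:sandwich2}.

The endpoints of $[\cC_r,1/(1+r)]$ are attained by the Poisson and Gaussian models, as computed in Subsection \ref{sec:PG}. Every interior point is attained by a negative binomial model, by Proposition \ref{prop:nb} and the intermediate value theorem. The proof of that proposition uses only the part of the present theorem already established.\qed

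\section{Proofs of auxiliary lemmas}\label{sec:aux}

\begin{proof}[Proof of Lemma \ref{lem:hell}]
Part (a) follows from the concavity of the square root. For (b), use $\log x\le x-1$ and
\[
(p-q)^2=(\sqrt p-\sqrt q)^2(\sqrt p+\sqrt q)^2\le4Bq(\sqrt p-\sqrt q)^2.
\]
For (c), note that $p\le4(\sqrt p-\sqrt q)^2$ on $\{p>4q\}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:stab}]
We have $F_w(P,Q)=\int f(\sqrt p,\sqrt q)$, where $f(0,y)=(1-w)y^2$ and, for $x>0$,
\[
f(x,y)=x^2\log\frac{x^2}{wx^2+(1-w)y^2}+(1-w)(y^2-x^2).
\]
For $x>0$,
\[
\frac{\partial f}{\partial y}=2(1-w)^2(y-x)\,\frac{y^2+xy}{wx^2+(1-w)y^2}.
\]
The denominator is at least $(1-w)y^2$ and at least $2\sqrt{w(1-w)}\,xy$. Hence $|\partial f/\partial y|\le3w^{-1/2}|y-x|$, which also holds for $x=0$. By the mean value theorem,
\[
|f(x,y)-f(x,y')|\le3w^{-1/2}|y-y'|\,(|y-x|+|y-y'|).
\]
Integration and the Cauchy--Schwarz inequality give the first assertion. The second follows because $\eta\le g$.
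\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:prior}]
For $l\ge0$, at most $(2^{l+2}y)^D$ points $z\in\cN_j$ satisfy $2^ly\le y+2^jd(z,\lambda)<2^{l+1}y$. Summing $(2^{l+2}y)^D(2^ly)^{-\kappa}$ over $l$ gives \eqref{eq:netsum}.

With $y=2^k$, \eqref{eq:netsum} bounds the total weight of level $k$ in $\pi$ by $C2^{k(D-K)}$, which is summable. With $y=1+2^{j-k}$ and $\kappa=K/2=D+2$, it gives
\begin{equation}\label{eq:sqrt}
\sum_{j,z}\gamma_a(j,z)^{1/2}\le C\sum_j2^{j-k}(1+2^{j-k})^{-2}\le C.
\end{equation}
Thus $2^{-K}=\gamma_a(k,b)\le\sum_{j,z}\gamma_a(j,z)\le C$.

By convexity, \eqref{eq:aff} and \eqref{eq:netsum},
\[
H^2(\bar P_a,P_b)\le C\sum_{j,z}\gamma_a(j,z)d^2(z,b)\le C\sum_j\frac{4^{-k}}{(1+|j-k|)^2}\sum_{z\in\cN_j}\{1+2^jd(z,b)\}^{2-K}\le C4^{-k}.
\]

For \eqref{eq:far}, put $\Delta=d(\lambda,b)$. Subadditivity of the square root and \eqref{eq:aff} give
\[
A(\bar P_a,P_\lambda)\le C\sum_{j,z}\gamma_a(j,z)^{1/2}e^{-d^2(z,\lambda)/T}.
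\]
By \eqref{eq:sqrt}, the terms with $d(z,\lambda)\ge\Delta/2$ contribute at most $Ce^{-\Delta^2/(4T)}$. For the other terms $d(z,b)\ge\Delta/2$, so $\gamma_a(j,z)^{1/2}\le2^{j-k}(2^{j-1}\Delta)^{-K/2}$. Also, by \eqref{eq:netsum} with $y=2^j$,
\[
\sum_{z\in\cN_j}e^{-d^2(z,\lambda)/T}\le C\sum_{z\in\cN_j}\{1+d(z,\lambda)\}^{-D-1}\le C2^{jD}.
\]
These terms therefore contribute at most $C2^{-k}\Delta^{-K/2}\sum_j2^{j(1+D-K/2)}$. The last sum equals $2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sums}]
We have $1-u_j=\E\min(S_j/L,1)$. For $\xi\ge0$, the difference $\min(x+\xi,L)-\min(x,L)$ is nonincreasing in $x$, and $S_j$ is nondecreasing in $j$. Hence $j\mapsto1-u_j$ is concave, and it vanishes at $j=0$. So $1-u_j\ge(j/j')(1-u_{j'})$, which gives the first inequality.

For the second, put $u_j(x)=\E(1-S_j/x)_+$ for $x>0$, with $u_0\equiv1$. Each $u_j(\cdot)$ is nondecreasing, and conditioning on $\xi_1$ gives
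\begin{equation}\label{eq:rec}
u_{j+1}(x)=\E\bigl[(1-\xi_1/x)\,u_j(x-\xi_1);\ \xi_1<x\bigr].
\end{equation}
We show by induction that $u_j(x)^{(j-1)/j}\le u_{j-1}(x)$ for all $x$. This is trivial for $j=1$. If it holds for $j$, then $u_j(y)\le u_{j-1}(y)u_j(x)^{1/j}$ for $0<y\le x$. Using \eqref{eq:rec} for $j+1$ and for $j$, we get $u_{j+1}(x)\le u_j(x)^{1+1/j}$, which is the claim for $j+1$. Thus $u_j^{1/j}$ is nonincreasing in $j$.
\end{proof}

\section{Discussion and conclusions}

We have shown that the sparse predictive risk is governed by one quantity, the log-likelihood ratio of a single coordinate truncated at $\log(n/s)$. It determines the minimax risk and, with a truncation level adjusted to the signal strength, the oracle risk at each sparse parameter vector. The Poisson and Gaussian constants are the two extreme values of the resulting variational problem. One proper prior attains the optimum without knowing the sparsity or the background.

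Three questions remain. First, $\Pi$ is a countable mixture chosen for its generality. Unlike the predictive density of \cite{YKK}, $q_\Pi$ has no closed form, and we make no claim about its computational cost. It would be useful to know which conjugate hierarchical priors satisfy \eqref{eq:key}. Second, we have not determined when the factor $\log L$ in the remainder can be removed. Third, Proposition \ref{prop:cauchy} shows that heavy-tailed location models can exceed the Gaussian constant. In such models the number of possible signal values affects the leading term, and a formula that includes this effect remains to be found.

\appendix
\section{Proofs of propositions}\label{sec:app}

\subsection{Proof of Proposition \ref{prop:cauchy}}

Let $m=\lfloor n/s\rfloor$ and $B=\lceil m^{1/3}\rceil$, and form $s$ disjoint blocks of size $m$. Independently in each block, give a uniformly chosen coordinate $J$ a value $\lambda$ drawn uniformly from $\{B+1,\dots,2B\}$. All other coordinates are zero. The Bayes risk is $s(I^{XY}-I^X)$, where $I^{XY}$ and $I^X$ are the mutual informations between $(J,\lambda)$ and the data in one block.

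We use the inequality $1+(x+y)^2\le2(1+x^2)(1+y^2)$. It shows that $p^X_\lambda/p^X_0\le2(1+\lambda^2)$, so
\[
I^X\le\max_\lambda\KL(P_\lambda^X\|P_0^X)\le2\log B+C.
\]
Write $(X_J,Y_J)=Z=(\lambda+\xi_1,\lambda+\xi_2)$ and $\rho=(1+\xi_1^2)(1+\xi_2^2)$. Jensen's inequality over the other coordinates, as in Step 1 of the proof of Theorem \ref{thm:oracle}, gives
\[
I^{XY}\ge\log(mB)-\E\log\frac{\sum_{\lambda'=B+1}^{2B}p^{XY}_{\lambda'}(Z)+mB\,p^{XY}_0(Z)}{p^{XY}_\lambda(Z)}.
\]
The sum over $\lambda'$ is at most $C$. Further, $p_0^{XY}(Z)\le C\rho B^{-4}$ and $1/p_\lambda^{XY}(Z)\le C\rho$. Since $m\le B^3$ and $\E\log\rho<\infty$, we get $I^{XY}\ge\log(mB)-C$. Hence $I^{XY}-I^X\ge\log(m/B)-C\ge\frac23L-C$.\qed

\subsection{Proof of Proposition \ref{prop:background}}

By Theorem \ref{thm:minimax}, it suffices for the first assertion to show $V(\mu_n,L)/L\to\cC_r(\alpha)$. At exposure $t$,
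\[
\Lambda_t=N_{t\lambda}\log(\lambda/\mu_n)-t(\lambda-\mu_n).
\]

Suppose $\alpha>0$, so that $\mu_n\to0$. Let $\lambda_n\to\lambda\in[0,\infty]$, possibly along a subsequence.
\begin{itemize}
\item If $0<\lambda<\infty$, then $[\Lambda_t]_L/L$ converges in law to $\min(\alpha N_{t\lambda},1)$.
\item If $\lambda=0$, then with probability tending to one the count is zero and $\Lambda_t\le t\mu_n$. So $[\Lambda_t]_L/L\to0$ in probability.
\item If $\lambda=\infty$, then with probability tending to one the count exceeds $t\lambda_n/2$, and $\Lambda_t\ge(t\lambda_n/2)\{\log(\lambda_n/\mu_n)-2\}$. So $[\Lambda_t]_L/L\to1$ in probability.
\end{itemize}
In the last two cases the difference in \eqref{eq:V} is $o(L)$. Bounded convergence and the compactness of $[0,\infty]$ give the claim.

Suppose $\alpha=0$. Choose $\lambda>\mu_n$ with $(r+1)\{\lambda\log(\lambda/\mu_n)-\lambda+\mu_n\}=L$, so that $\E\Lambda_t=tL/(r+1)$. If $\lambda/\mu_n\ge e^2$, this equation forces $\lambda\le L$. In all cases, therefore, $\log(\lambda/\mu_n)=o(L)$. For $x\ge1$ we have $x\log^2x\le C(x\log x-x+1)(1+\log x)$, as one sees by comparing the two sides at $1$ and at $\infty$. Hence
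\[
\operatorname{Var}\Lambda_t=t\lambda\log^2(\lambda/\mu_n)=o(L^2).
\]
Thus $\Lambda_t/L\to t/(r+1)$ in probability, and $\liminf V(\mu_n,L)/L\ge1/(1+r)$. The reverse inequality follows from \eqref{eq:sandwich}.

For $\alpha\ge1$ we have $\min(\alpha N_t,1)=1\{N_t\ge1\}$, so $\cC_r(\alpha)=\cC_r$. Clearly $\cC_r(0)>\cC_r$. For $0<\alpha<1$, put $a_j=(1-\alpha j)_+$ and
\[
U(t)=1-\E\min(\alpha N_t,1)=e^{-t}\sum_{j\ge0}a_jt^j/j!.
\]
Then $1+(\log U)'(t)$ is the mean of $a_{j+1}/a_j$ under weights proportional to $a_jt^j/j!$ on $\{j:a_j>0\}$. The ratio $a_{j+1}/a_j$ is nonincreasing and not constant on this set. Its covariance with $j$ is therefore negative, and its mean is strictly decreasing in $t$. So $\log U$ is strictly concave, with $\log U(0)=0$, and $U((r+1)\lambda)<U(r\lambda)^{(r+1)/r}$. Choosing $\lambda$ with $U(r\lambda)=\{r/(r+1)\}^r$ gives $\cC_r(\alpha)>\cC_r$.\qed

\subsection{Proof of Proposition \ref{prop:nb}}

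For $\mu=0$, the log-likelihood ratio is nonpositive at a zero count and infinite otherwise. With $z=\{\nu/(\nu+\lambda)\}^\nu$, this gives $V(0,L)=L\sup_{0<z\le1}(z^r-z^{r+1})=\cC_rL$.

Let $\mu>0$ and $\beta=\log(1+\nu/\mu)$. For the count $N$ at exposure $t$,
\[
\Lambda_t=N\{\beta-\log(1+\nu/\lambda)\}+t\nu\log\frac{\nu+\mu}{\nu+\lambda}.
\]
Let $\lambda_n/L\to x\in[0,\infty]$, possibly along a subsequence. If $x=0$, then $\E[\Lambda_t]_L\le\beta t\lambda_n+t\mu=o(L)$. If $x>0$, then $\lambda_n\to\infty$. Since $N$ is conditionally Poisson with mean $\lambda_nW_{t\nu}/\nu$, the ratio $\Lambda_t/\lambda_n$ converges in law to $\beta W_{t\nu}/\nu$. Hence $[\Lambda_t]_L/L$ converges in law to $\min(x\beta W_{t\nu}/\nu,1)$, which equals $1$ when $x=\infty$. It follows that $V(\mu,L)/L\to\mathcal G_r(\nu)$. Theorem \ref{thm:minimax} gives the stated constants, and \eqref{eq:sandwich} gives $\cC_r\le\mathcal G_r(\nu)\le1/(1+r)$.

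The law of $W_t$ is continuous in $t$ in total variation, so $\mathcal G_r$ is continuous. As $\nu\to\infty$, the choice $x=1/\{(r+1)\nu\}$ and the law of large numbers give $\liminf\mathcal G_r(\nu)\ge1/(1+r)$.

As $t\to0$, we have $\E W_t^{tj}=\Gamma(t+tj)/\Gamma(t)\to1/(1+j)$ for every integer $j\ge0$. So $W_t^t$ converges in law to the uniform distribution on $[0,1]$. The limiting distribution function is continuous, and hence $\Pr(W_t\le y)=\min(y,1)^t+o(1)$ uniformly in $y>0$. Therefore, as $\nu\to0$,
\[
\mathcal G_r(\nu)=\sup_{x>0}\int_0^1\bigl\{\Pr(xW_{r\nu}\le y)-\Pr(xW_{(r+1)\nu}\le y)\bigr\}dy\le\sup_{0\le z\le1}(z^r-z^{r+1})+o(1).
\]
The right side is $\cC_r+o(1)$.\qed

\subsection{Proof of Proposition \ref{prop:quasi}}

Take $\mu=0$ and $h_i=\min(1,\theta_i)$. Direct calculation gives
\[
F_w(\Po(t\lambda),\delta_0)=(1-e^{-t\lambda})\log\frac1w+e^{-t\lambda}\log\frac{e^{-t\lambda}}{1-w+we^{-t\lambda}}.
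\]
The last term lies in $[-t\lambda e^{-t\lambda},0]$. Summing over the coordinates and applying Theorem \ref{thm:oracle} gives \eqref{eq:poisson}, in fact for every real $s\in[1,n/8]$. Write $\varphi(\lambda)=e^{-r\lambda}-e^{-(r+1)\lambda}$, and note that $\varphi(\lambda)\le\min(\cC_r,\lambda)$.

For (a), apply \eqref{eq:poisson} with $s'=s+n\varepsilon_n$ in place of $s$. Then $s'=o(sL/\log L)=o(n)$, and the remainder is $o(sL)$. The coordinates above $\varepsilon_n$ contribute at most $\cC_rs(L+1)$. The others contribute at most $n\varepsilon_n\log2=o(sL)$. The lower bound holds because the set contains $\Theta[s,0]$.

For (b), we have $\min(1,\lambda)\le\lambda^p$, so \eqref{eq:poisson} applies on the whole set. The sum in it is at most $s(L+1)\sup_\lambda\lambda^{-p}\varphi(\lambda)$. For fixed $\lambda>0$, take the vector with $\lfloor s\lambda^{-p}\rfloor$ entries equal to $\lambda$ and the rest zero. It has $R^*(\theta)\sim sL\lambda^{-p}\varphi(\lambda)$, which gives the matching lower bound.\qed

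\subsection{Proof of Proposition \ref{prop:mcar}}

All Poisson families with exposures in $[r_-,r_++1]$ satisfy \eqref{eq:aff} with a common $T$. Inequality \eqref{eq:key} allows the family to depend on the coordinate. As in the proof of Theorem \ref{thm:minimax}, it gives, for $\theta\in\Theta[s,0]$,
\[
R(\theta,q_\Pi)\le L\sum_{i:\theta_i>0}e^{-r_i\theta_i}(1-e^{-\theta_i})+Cs\log L\le\cC_{r_-}sL+Cs\log L.
\]

For the lower bound, fix $\varepsilon>0$ and allow signals only on the $n'$ coordinates with $r_i\le r_-+\varepsilon$. Raise the exposures of these coordinates to $r_-+\varepsilon$. This cannot increase the minimax risk, because observations with the original law can be produced by binomial thinning. Since $\liminf n'/n>0$, Theorem \ref{thm:minimax} gives
\[
\cR(\Theta[s,0])\ge\cC_{r_-+\varepsilon}\,s\log(n'/s)-O(s)=\{\cC_{r_-+\varepsilon}-o(1)\}\,sL.
\]
Letting $\varepsilon\to0$ completes the proof.\qed

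\end{document}
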